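# How Many Samples Does a Gaussian Test Tensor Need? Lower and Upper Bounds for the Randomized t-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized t-SVD of Zhang, Saibaba, Kilmer and Aeron approximates an $n_1\times n\times n_3$ tensor at tubal rank $k$ using a Gaussian test tensor with $\ell=k+p$ lateral slices. That test tensor was designed to need few random numbers, and it needs $n\ell$. We ask how far this count can be lowered among all test tensors that depend linearly on independent normal samples. Let $n\ge2\ell$ and $D=1+\log k/\log(n/\ell)$. We prove that with fewer than $nD/(9\ell)$ samples, some input of tubal rank $k$ is missed on every draw. For $p\ge k$, this is the threshold for exact recovery up to a constant factor. For $p\ge3k$, we obtain the method's expected error bound, with its oversampling term multiplied by an absolute constant, from $O(n/\ell)$ samples if $n\ge\ell^2$ and from $O(nD^2/\ell)$ samples if $\ell=O(k)$. The first count is optimal up to a constant, and so is the second when $n\ge k^{1+\gamma}$ for a fixed $\gamma>0$. The fixed coefficients of our test tensors are not explicit.

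## 1 Introduction

Large collections of images, videos and simulation output are commonly stored through a low-rank approximation
$$\mathbf A_{n_1\times n}\approx \mathbf X_{n_1\times k}\mathbf Y_{k\times n}.$$
The truncated singular value decomposition gives the best such factors, but it is expensive. The randomized SVD [2] instead multiplies $\mathbf A$ by a random test matrix with $\ell=k+p$ columns and works in the range of the product. With independent Gaussian entries and $p\ge2$, its expected squared error is at most $1+k/(p-1)$ times the optimum. Epperly and Webber [4] showed that, as the dimensions grow, no other distribution of real test matrices improves this factor.

For data with three indices, the t-product of Kilmer and Martin [3] gives an analogous decomposition, the t-SVD. Zhang, Saibaba, Kilmer and Aeron [1] randomized it. One of their stated aims was to draw as few random numbers as they could while keeping the guarantees of Gaussian matrices. They therefore fill only the first frontal slice of the test tensor, which lowers the number of normal samples from $n\ell n_3$ to $n\ell$. They do not ask whether this is the minimum.

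Other work saves randomness through structure. Pan, Qian and Yan [5] use circulant multipliers, which need $n$ samples, and support them with experiments. Choromanski and Sindhwani [6] study general linear ways of recycling a Gaussian vector for kernel approximation. Camaño, Epperly, Meyer and Tropp [7] analyze structured sketches through subspace injections and explicitly leave the amount of randomness aside. Injectivity on the leading subspace alone does not give relative error [8].

Outside the Gaussian class, limited independence gives short random seeds [9]. However, a distribution with finite support has unbounded expected relative error, because an input can be orthogonal to one of its outcomes (see [10]). Tensor network sketches [11] can use very few samples by multiplying them together. The algebraic part of the question is related to lossless rank condensers [12], where one counts the matrices in a family. Here we count the dimension of their span. We know of no earlier lower bound on this dimension for the randomized SVD. Nor do we know of an expected relative error bound for a Gaussian test matrix built from $o(n)$ samples.

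In this paper, we bound the number of samples over all Gaussian test tensors, with arbitrary correlations between the entries.

**Contributions.** Assume $n\ge2\ell$ and put
$$R=\frac n\ell,\qquad D=1+\frac{\log k}{\log R}. \tag{1}$$
We show that $RD/9$ samples are necessary even to recover inputs of tubal rank $k$. The factor $D$ comes from null vectors that move polynomially with the samples but stay in a fixed $k$-dimensional subspace. For $p\ge k$, we show that $33RD$ samples suffice for exact recovery. For $p\ge3k$, we prove the expected error bound of [1], including its decay under subspace iteration, up to an absolute constant in the oversampling term. This takes $O(R)$ samples when $n\ge\ell^2$ and $O(RD^2)$ samples when $\ell=O(k)$. In the first case, the count in [1] can thus be divided by a factor of order $\ell^2$, and by no more.

Section 2 fixes notation. Section 3 states the bounds and the construction, and Section 4 gives examples. Section 5 lists what remains open. The matrix results are proved in Appendix A and transferred to tensors in Appendix B.

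## 2 Preliminaries

Matrices are written $\mathbf A$ and third order tensors $\mathcal A$. We abbreviate Hermitian positive semidefinite to psd, and $\preceq$ denotes the associated order. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order and padded with zeros. Projectors are orthogonal, and $\mathbf P_{\mathbf Y}$ projects onto the range of $\mathbf Y$. Throughout, $k,p\ge1$, $\ell=k+p$ and $n\ge2\ell$.

### 2.1 The r-SVD

Given $\mathbf A\in\mathbb C^{n_1\times n}$, a test matrix $\mathbf W$ and an integer $q\ge0$, the r-SVD forms $\mathbf Y=(\mathbf A\mathbf A^{\rm H})^q\mathbf A\mathbf W$. It returns $\mathbf P_{\mathbf Y}\mathbf A$ or the rank-$k$ truncation of that matrix.

For a psd matrix $\mathbf H$, define the psd residual $\mathbf H/\mathbf W$ by
$$\mathbf x^{\rm H}(\mathbf H/\mathbf W)\mathbf x=\min_{\mathbf c}\,(\mathbf x-\mathbf W\mathbf c)^{\rm H}\mathbf H(\mathbf x-\mathbf W\mathbf c),$$
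where $\mathbf c$ is complex. The residual is monotone in $\mathbf H$, and it decreases when the complex column span of $\mathbf W$ grows. Moreover,
$$\mathbf H/[\mathbf W_1\ \mathbf W_2]=(\mathbf H/\mathbf W_1)/\mathbf W_2,\qquad (\mathbf M^{\rm H}\mathbf M)/\mathbf W=\mathbf M^{\rm H}(\mathbf I-\mathbf P_{\mathbf M\mathbf W})\mathbf M. \tag{2}$$

We use two standard facts [17, Proposition 5.34 and Corollary 5.35], valid for $t\ge0$.

- **(G1)** A 1-Lipschitz function of a standard normal vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
- **(G2)** If $n\le N$, then with probability at least $1-2e^{-t^2/2}$, all $n$ singular values of an $n\times N$ standard normal matrix lie within $\sqrt n+t$ of $\sqrt N$.

### 2.2 Tensors

Let $\hat{\mathcal A}^{(i)}$ be the $i$th frontal slice of the discrete Fourier transform of $\mathcal A$ along its third index. The t-product $\mathcal A*\mathcal W$ has Fourier slices $\hat{\mathcal A}^{(i)}\hat{\mathcal W}^{(i)}$, and
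$$\|\mathcal A\|_{\rm F}^2=\frac1{n_3}\sum_{i=1}^{n_3}\|\hat{\mathcal A}^{(i)}\|_{\rm F}^2. \tag{3}$$

**Definition 1.** A *Gaussian test tensor with $m$ samples* is $\mathcal W=\sum_{i=1}^m g_i\mathcal B_i$. Here the $g_i$ are independent standard normal variables, and the coefficients $\mathcal B_i\in\mathbb R^{n\times\ell\times n_3}$ are fixed before the input is chosen. It is *one-slice* if all frontal slices but the first vanish.

Every centered tensor with jointly Gaussian entries has this form, with $m$ the rank of its covariance. The tensor of [1, Definition 7] is one-slice and has $m=n\ell$. All Fourier slices of a one-slice tensor equal its first frontal slice.

### 2.3 t-SVD

The tubal rank of $\mathcal A$ is the largest rank of a Fourier slice. Let $\hat\sigma_j^{(i)}$ be the singular values of $\hat{\mathcal A}^{(i)}$. The best approximation $\mathcal A_k$ of tubal rank at most $k$ satisfies [3]
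$$\|\mathcal A-\mathcal A_k\|_{\rm F}^2=\frac1{n_3}\sum_{i=1}^{n_3}\sum_{j>k}(\hat\sigma_j^{(i)})^2 .$$
The gaps are $\tau_k^{(i)}=\hat\sigma_{k+1}^{(i)}/\hat\sigma_k^{(i)}$, with $0/0$ read as $0$.

The rt-SVD applies the r-SVD to slice $i$ with test matrix $\hat{\mathcal W}^{(i)}$ and $q_i$ iterations, treating conjugate slices alike. We write $\mathcal Q*\mathcal Q^{\rm T}*\mathcal A$ for the slicewise projection onto the range of the sketch, and $\tilde{\mathcal A}_k$ for its truncation to tubal rank $k$. Truncation cannot decrease the error, so we state the lower bound for the projection and the upper bound for $\tilde{\mathcal A}_k$.

## 3 Randomized Tensor SVD with Few Samples

We begin with the lower bound. It allows any number of nonzero frontal slices and any covariance.

**Theorem 1 (Lower bound).** *Let $\mathcal W$ be a Gaussian test tensor with*
$$m<\max\left\{\frac{n-k+1}{p+1},\ \frac{RD}{9}\right\} \tag{4}$$
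*samples. For every $0\le\delta<1$ there is a real $n\times n\times n_3$ tensor $\mathcal A$ with $\|\mathcal A-\mathcal A_k\|_{\rm F}^2=(n-k)\delta^2$ such that*
$$\|\mathcal A-\mathcal Q*\mathcal Q^{\rm T}*\mathcal A\|_{\rm F}^2\ge1$$
*for every outcome of the samples and all iteration counts $q_i$.*

*Proof.* See Appendix B. ∎

Below this count, no relative error bound holds even with small probability. The proof uses only the dimension of the space containing $\mathcal W$, so it also applies to samples that are not normal. The next result shows that the factor $D$ has the correct order.

**Theorem 2 (Exact recovery).** *Let $j=1+\lfloor\log k/\log(n/p)\rfloor$ and $m=\lceil16jn/p\rceil$. For Lebesgue-almost every choice of one-slice coefficients $\mathcal B_1,\dots,\mathcal B_m$, the following holds. Every real $n_1\times n\times n_3$ tensor of tubal rank at most $k$ is recovered exactly by the rt-SVD with probability one.*

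*Proof.* See Appendix B. ∎

If $p\ge k$, then $n/p\le2R$ and $j\le D$. The least number of samples for exact recovery then lies between $RD/9$ and $33RD$. For $\ell=2k$ it is
$$\Theta\!\left(\frac nk\cdot\frac{\log n}{\log(n/k)}\right).$$
If $p\le\sqrt n$, then $j\le2$, and the least number lies between $n/(4p)$ and $33n/p$.

For general inputs, full rank of the sketch is not enough, since rare ill-conditioned draws can make the expected error arbitrarily large. We control these draws through a condition on the covariance alone.

**Definition 2.** Matrices $\mathbf B_1,\dots,\mathbf B_m$ of size $n\times s$ are *$(f,r)$-spread* if

1. $\sum_i\mathbf B_i\mathbf B_i^{\rm H}\preceq\mathbf I$, and
2. for every projector $\boldsymbol\Pi$ on $\mathbb C^s$ of rank at least $s-f$, the matrix $\sum_i\mathbf B_i\boldsymbol\Pi\mathbf B_i^{\rm H}$ has at most $r$ eigenvalues below $1/5$.

A block of columns built from a spread family captures all but $r$ of the dominant directions, at a controlled cost in expected error (Lemma 5). Algorithm 1 uses a sequence of blocks to bring the number of missed directions to zero. The absolute constant $a$ is that of Lemma 4.

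---

**Algorithm 1: Gaussian test tensor with few samples**

**Input:** $n$, $k$, and oversampling parameter $p\ge3k$.
**Output:** a one-slice tensor $\mathcal W\in\mathbb R^{n\times\ell\times n_3}$.

1. Set $s=\lfloor\ell/2\rfloor$, $\rho=\max\{n/\ell,\ell/k\}$, $\theta=256\rho k/\ell$ and $T=1+\lfloor\log k/\log\theta\rfloor$.
2. For $t\ge0$, set $k_t=\lfloor k\theta^{-t}\rfloor$, $w_t=\max\{2^{-t},1/T\}$ and $m_t=\lceil320a\rho/w_t\rceil$.
3. For $1\le t<T$, set $s_t=\lfloor w_ts/16\rfloor$ and $b_t=\lfloor s\theta^{-t}/w_t\rfloor$. Set $s_0=s-\sum_{t=1}^{T-1}s_t$ and $b_0=\lfloor s/16\rfloor$.
4. For $0\le t<T$, fix a $(k_t+2b_t,\,k_{t+1})$-spread family $\mathbf B_{t,1},\dots,\mathbf B_{t,m_t}\in\mathbb R^{n\times s_t}$.
5. Draw independent standard normal variables $g_{t,i},g'_{t,i}$. Form $\mathbf W_t=\sum_i g_{t,i}\mathbf B_{t,i}$ and $\mathbf W'_t=\sum_i g'_{t,i}\mathbf B_{t,i}$.
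6. Take $\mathbf W=[\mathbf W_0\ \mathbf W'_0\ \cdots\ \mathbf W_{T-1}\ \mathbf W'_{T-1}]$ as the first frontal slice, adding a zero column if $\ell$ is odd.

---

Steps 1 to 4 depend only on $n$, $k$ and $p$. The same coefficients serve every input, including one chosen with knowledge of them.

**Theorem 3 (Expected error).** *There is an absolute constant $C$ with the following property. If $p\ge3k$, the families in Step 4 exist, and Algorithm 1 uses at most $C\rho T^2$ samples. For every real $n_1\times n\times n_3$ tensor $\mathcal A$ and all iteration counts $q_i$,*
$$\mathbb E\|\mathcal A-\tilde{\mathcal A}_k\|_{\rm F}^2\le\frac1{n_3}\sum_{i=1}^{n_3}\left(1+\frac{Ck}{p}(\tau_k^{(i)})^{4q_i}\right)\sum_{j>k}(\hat\sigma_j^{(i)})^2. \tag{5}$$

*Proof.* See Appendix B. ∎

By Jensen's inequality, (5) gives the bound of [1, Theorem 5] with $Ck/p$ in place of $k/(p-1)$. Neither the constant nor the sample count depends on $n_3$.

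**Corollary 1.** *Let $p\ge3k$, and let $m_*$ be the least number of samples of a Gaussian test tensor that satisfies (5) for all inputs.*

1. *If $n\ge\ell^2$, then $n/(9\ell)\le m_*\le Cn/\ell$.*
2. *If $\ell\le\beta k$, then $RD/9\le m_*\le C_\beta RD^2$, where $C_\beta$ depends only on $\beta$.*
3. *If $\ell\le\beta k$ and $n\ge k^{1+\gamma}$ with $\gamma>0$, then $m_*=\Theta(n/\ell)$, with constants depending only on $\beta$ and $\gamma$.*

*Proof.* See Appendix B. ∎

These statements count random numbers only. The coefficients are dense and our constants are large, so we claim no saving in storage or arithmetic.

## 4 Examples

### 4.1 The polynomial obstruction

Take $\ell=2k$ and $n=4k$. The first term in (4) is below $3$ for every $k$. Yet the proof of Lemma 1, in which $j=m-1$ here, shows that $m$ samples fail whenever $\binom{2m-2}{m-1}\le k$. Thus three samples fail for $k\ge6$, four for $k\ge20$ and five for $k\ge70$, whatever the coefficients.

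### 4.2 The face dataset

The Cropped Yale B tensor in [1] has $n=1140$. With $k=25$ and $\ell=100$, the test tensor of [1] uses $114{,}000$ samples. At these dimensions, exact recovery of all tensors of tubal rank $25$ needs at least $15$ samples by Theorem 1, and $487$ suffice by Theorem 2.

### 4.3 Subspace embeddings

Suppose $\mathbf W=\sum_{i\le m}g_i\mathbf B_i$ satisfies $\mathbb E\,\mathbf W\mathbf W^\top=\mathbf I$. The covariance of some column has trace at least $n/\ell$, and its rank is at most $m$. If $\mathbf V$ holds its $k$ leading eigenvectors, then
$$\mathbb E\|\mathbf V^\top\mathbf W\|_2^2\ge\frac n\ell\min\left\{1,\frac km\right\}.$$
For large $n/\ell$, keeping this quantity bounded takes order $nk/\ell$ samples. The test matrices of Corollary 1(1) therefore use a factor of order $k$ fewer samples than an isotropic Gaussian embedding with bounded expected dilation.

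## 5 Conclusion and Future Work

Among Gaussian test tensors with $n\ge2\ell$ and $p\ge k$, exact recovery takes $\Theta(RD)$ samples. For $p\ge3k$, the expected error bound (5) takes $\Theta(n/\ell)$ samples in the ranges of Corollary 1(1) and 1(3), compared with the $n\ell$ used in [1].

Several questions remain open. When $\ell=O(k)$ and $n=k^{1+o(1)}$, our bounds for (5) differ by a factor $D$. We have not proved an expected error bound for $p<3k$, and we have no explicit spread families with a fast multiplication. Finally, our optimality statements concern linear dependence on the samples. If the entries are polynomials of degree at most $d$ in $m$ samples, the lower bound applies only with $\binom{m+d}{d}$ in place of $m$.

## Appendix A. Test matrices with few samples

### A.1 Polynomial null vectors

For $n\times\ell$ matrices $\mathbf B_1,\dots,\mathbf B_m$, write $\mathbf W(\mathbf x)=\sum_ix_i\mathbf B_i$. Polynomial null vectors are a classical tool for singular spaces of matrices, going back to Kronecker's theory of pencils; see [13].

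**Lemma 1.** *If the $\mathbf B_i$ are real and (4) holds, there is a $k$-dimensional subspace $\mathsf V\subset\mathbb R^n$ that contains a nonzero null vector of $\mathbf W(\mathbf x)^\top$ for every $\mathbf x\in\mathbb R^m$.*

*Proof.* Suppose first that $m(p+1)\le n-k$. Choose $\mathsf V$ orthogonal to the first $p+1$ columns of every $\mathbf B_i$. The remaining columns of $\mathbf W(\mathbf x)$ impose only $k-1$ linear conditions on $\mathsf V$, which proves the claim.

Otherwise $1\le m<RD/9$. Put $j=\lfloor(m-1)/(R-1)\rfloor$, so that $m+j<R(j+1)$. Consider the linear map $\mathbf v(\mathbf x)\mapsto\mathbf W(\mathbf x)^\top\mathbf v(\mathbf x)$ on $n$-vectors of real homogeneous polynomials of degree $j$. Its values are $\ell$-vectors of degree $j+1$, and
$$\ell\binom{m+j}{j+1}=\ell\,\frac{m+j}{j+1}\binom{m+j-1}{j}<n\binom{m+j-1}{j}.$$
The map therefore has a nonzero kernel element $\mathbf v$.

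This polynomial has at most $\binom{m+j-1}{j}$ coefficient vectors. We claim that this number is at most $k$, which is clear for $j=0$. For $j\ge1$, the condition $R\ge2$ gives $j\le2m/R<2D/9$, so $3.5j\le4.5j-1<D-1$. Since $2e\le2^{2.5}$,
$$\binom{m+j-1}{j}\le\left(\frac{e(m+j)}j\right)^j\le(2eR)^j\le R^{3.5j}<R^{D-1}=k .$$

Let $\mathsf V$ be a $k$-dimensional subspace containing the coefficient vectors. Then $\mathbf W(\mathbf x)^\top$ is not injective on $\mathsf V$ whenever $\mathbf v(\mathbf x)\ne0$. These points are dense, and failure of injectivity is a closed condition, so it holds for all $\mathbf x$. ∎

For the converse we need a weak form of Macaulay's growth theorem [14]. We include a direct proof.

**Lemma 2.** *Let $j\ge1$ and $m\ge8j$ be integers, and let $S\subset\mathbb Z^m$ satisfy $0<|S|<(m/(2j))^j$. Then $S'=S+\{\mathbf e_1,\dots,\mathbf e_m\}$ has at least $m|S|/(8j)$ elements.*

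*Proof.* Suppose not. Form a bipartite graph with left side $S$ and right side $S'$, joining $\mathbf y$ to $\mathbf y+\mathbf e_i$ by an edge labelled $i$. It has $m|S|$ edges. Repeatedly delete left vertices of degree below $m/2$ and right vertices of degree below $4j$. This removes at most $m|S|/2+4j|S'|<m|S|$ edges, so a nonempty subgraph remains.

The edges at any vertex have distinct labels. From a remaining left vertex there are therefore at least
$$\big((m/2-2j)(4j-2j)\big)^j\ge(mj/2)^j$$
walks of length $2j$ with all labels distinct. The endpoint of such a walk determines the set of $j$ labels added and the set of $j$ labels subtracted. At most $(j!)^2\le j^{2j}$ walks thus share an endpoint. It follows that $|S|\ge(m/(2j))^j$, a contradiction. ∎

**Lemma 3.** *Let $j$ and $m$ be as in Theorem 2. For almost every real tuple $(\mathbf B_1,\dots,\mathbf B_m)$, the following holds. For every $\mathbf V\in\mathbb C^{n\times k}$ of rank $k$, the matrix $\mathbf V^\top\mathbf W(\mathbf x)$ has rank $k$ for almost every $\mathbf x\in\mathbb R^m$.*

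*Proof.* Suppose a tuple fails for some $\mathbf V$. All $k\times k$ minors of $\mathbf V^\top\mathbf W(\mathbf x)$ then vanish identically. Solving over the field of rational functions and clearing denominators gives a nonzero polynomial vector $\mathbf v(\mathbf x)$, with values in the range of $\mathbf V$, such that $\mathbf W(\mathbf x)^\top\mathbf v(\mathbf x)=0$.

Let the columns of $\mathbf U\in\mathbb C^{n\times d}$ be a basis for the span of the coefficients of $\mathbf v$. Then $1\le d\le k$ and $\mathbf v=\mathbf U\mathbf f$, where the polynomials $f_1,\dots,f_d$ are linearly independent. Their span has $d$ distinct leading monomials in a fixed monomial order.

Since $d<(n/p)^j\le(m/(2j))^j$, Lemma 2 applies to the exponents of these monomials. It shows that the products $x_if_h$ span a space of dimension at least $J=\lceil md/(8j)\rceil$. A polynomial vanishing on $\mathbb Z^m$ is zero. Hence there are $\mathbf x_1,\dots,\mathbf x_J\in\mathbb Z^m$ for which the vectors $\mathbf f(\mathbf x_t)\otimes\mathbf x_t$ are linearly independent.

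Fix $d$ and these integer points, for which there are countably many choices. Consider all complex $(\mathbf U,\mathbf c_1,\dots,\mathbf c_J,\mathbf B_1,\dots,\mathbf B_m)$ with $\mathbf c_t\in\mathbb C^d$ such that the vectors $\mathbf U\mathbf c_t\otimes\mathbf x_t$ are independent and
$$\mathbf W(\mathbf x_t)^\top\mathbf U\mathbf c_t=0,\qquad t=1,\dots,J.$$
For fixed $\mathbf U$ and $\mathbf c_t$, these are $J\ell$ independent linear conditions on the $\mathbf B_i$. This locally closed algebraic set therefore has dimension at most
$$nd+Jd+mn\ell-J\ell<mn\ell,$$
because $J(\ell-d)\ge Jp\ge2nd$. Its projection to the tuples $(\mathbf B_i)$ lies in a proper algebraic subset of $\mathbb C^{mn\ell}$, whose real points have measure zero. Every failing tuple belongs to one of these countably many null sets. ∎

### A.2 Spread families

The next lemma is a net argument of the kind used to show that random subspaces of a tensor product are highly entangled [15].

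**Lemma 4.** *There is an absolute constant $a\ge1$ such that an $(f,r)$-spread family of $m$ real $n\times s$ matrices exists whenever*
$$1\le f\le 3s/4,\qquad ms\ge an,\qquad m(r+1)\ge af. \tag{6}$$

*Proof.* Put $u=r+1$ and $\delta=10^{-3}$, and give the $\mathbf B_i$ independent standard normal entries. For large $a$, (G2) applied to $[\mathbf B_1\ \cdots\ \mathbf B_m]$ shows that, with probability at least $3/4$,
$$(1-\delta)^2ms\,\mathbf I\preceq\sum_i\mathbf B_i\mathbf B_i^\top\preceq(1+\delta)^2ms\,\mathbf I. \tag{7}$$

For $\mathbf U\in\mathbb C^{n\times u}$ and $\mathbf Y\in\mathbb C^{s\times f}$ of spectral norm at most one, let
$$h(\mathbf U,\mathbf Y)=\Big(\sum_i\|\mathbf U^{\rm H}\mathbf B_i\mathbf Y\|_{\rm F}^2\Big)^{1/2}.$$
This is a 1-Lipschitz function of the entries, and $\mathbb Eh^2=m\|\mathbf U\|_{\rm F}^2\|\mathbf Y\|_{\rm F}^2\le3mus/4$. By (G1), it exceeds $(\sqrt3/2+\delta)\sqrt{mus}$ with probability at most $e^{-\delta^2mus/2}$.

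By the usual volume bound, the two spectral unit balls have $\delta$-nets with at most $(3/\delta)^{2nu+2sf}$ pairs of points. By (6), $2nu+2sf\le4mus/a$ and $mus\ge a$. For large $a$, the bound on $h$ thus holds for all these pairs with probability at least $3/4$. Since $h$ is a seminorm in each argument, it follows that
$$\sup h^2\le(1-\delta)^{-4}(\sqrt3/2+\delta)^2mus\le0.76\,mus. \tag{8}$$

Fix a family satisfying (7) and (8), and divide it by $(1+\delta)\sqrt{ms}$. The first condition of Definition 2 then holds. A projector of rank at least $s-f$ has the form $\boldsymbol\Pi=\mathbf I-\mathbf Y\mathbf Y^{\rm H}$ with $\mathbf Y$ as above. For every $\mathbf U$ with $u$ orthonormal columns,
$$\operatorname{tr}\Big(\mathbf U^{\rm H}\sum_i\mathbf B_i\boldsymbol\Pi\mathbf B_i^\top\,\mathbf U\Big)\ge\frac{(1-\delta)^2-0.76}{(1+\delta)^2}\,u>\frac u5 .$$
There cannot, therefore, be $u$ eigenvalues below $1/5$. ∎

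### A.3 The error after one block

We use Gaussian integration by parts, a standard device for resolvents [16]. The samples are taken in complex pairs because the mixed second derivatives of the relevant log-determinants are then nonnegative. This allows the exceptional directions in Definition 2 to be discarded, however large the residual is in them.

**Lemma 5.** *Let $\mathbf B_1,\dots,\mathbf B_m$ be a $(k+2b,r)$-spread family of $n\times s$ matrices, where $b\ge0$ is an integer and $k+2b<s$. Let $\boldsymbol\Omega=\sum_iz_i\mathbf B_i$, where the $z_i$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. Let $\mathbf L,\mathbf N$ be psd, with $\operatorname{rank}\mathbf L\le k$ and $\mathbf N\ne0$. Then there are random psd matrices $\mathbf L',\mathbf K'$ such that*
$$(\mathbf L+\mathbf N)/\boldsymbol\Omega\preceq\mathbf L'+\mathbf N+\mathbf K',\qquad\operatorname{rank}\mathbf L'\le r,\qquad\mathbb E\operatorname{tr}\mathbf K'\le\frac{25k}{b+1}\operatorname{tr}\mathbf N .$$

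*Proof.* Put $\mathbf H=\mathbf L+\mathbf N$ and $\eta=\operatorname{tr}\mathbf N/(b+1)$.

*Step 1: removing $b$ directions.* The matrix $\sum_i\mathbf B_i^{\rm H}\mathbf N\mathbf B_i$ has trace at most $\operatorname{tr}\mathbf N$. Let $\mathbf E\in\mathbb C^{s\times(s-b)}$ hold orthonormal eigenvectors for its $s-b$ smallest eigenvalues. Set $\mathbf C_i=\mathbf B_i\mathbf E$ and $\boldsymbol\Gamma=\boldsymbol\Omega\mathbf E=\sum_iz_i\mathbf C_i$. Then
$$\sum_i\mathbf C_i^{\rm H}\mathbf N\mathbf C_i\preceq\eta\mathbf I. \tag{9}$$

A unitary change of the variables $z_i$ preserves their law. It replaces the $\mathbf C_i$ by unitary combinations, which leaves all sums $\sum_i\mathbf C_i^{\rm H}\mathbf X\mathbf C_i$ and $\sum_i\mathbf C_i\mathbf Y\mathbf C_i^{\rm H}$ unchanged. We may therefore assume that the Gram matrix with entries $\operatorname{tr}(\mathbf C_i^{\rm H}\mathbf N\mathbf C_j)$ is diagonal. Then
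$$Z:=\frac{\operatorname{tr}(\boldsymbol\Gamma^{\rm H}\mathbf N\boldsymbol\Gamma)}{\operatorname{tr}\mathbf N}=\sum_i\mu_i|z_i|^2,\qquad\mu_i\ge0,\qquad\mathbb EZ=\sum_i\mu_i\le1 .$$

*Step 2: regularized residuals.* For $\mathbf X\in\{\mathbf H,\mathbf N\}$, define
$$\mathbf S_X=(\eta\mathbf I+\boldsymbol\Gamma^{\rm H}\mathbf X\boldsymbol\Gamma)^{-1},\qquad\mathbf G_X=\mathbf X-\mathbf X\boldsymbol\Gamma\mathbf S_X\boldsymbol\Gamma^{\rm H}\mathbf X .$$
Then $\mathbf x^{\rm H}\mathbf G_X\mathbf x$ is the minimum over $\mathbf c$ of $(\mathbf x-\boldsymbol\Gamma\mathbf c)^{\rm H}\mathbf X(\mathbf x-\boldsymbol\Gamma\mathbf c)+\eta\|\mathbf c\|^2$. Consequently $0\preceq\mathbf G_N\preceq\mathbf N$, the difference $\mathbf K=\mathbf G_H-\mathbf G_N$ is psd, and
$$\mathbf H/\boldsymbol\Omega\preceq\mathbf G_H\preceq\mathbf N+\mathbf K. \tag{10}$$
The matrix $\mathbf S_N-\mathbf S_H=\mathbf S_N\boldsymbol\Gamma^{\rm H}\mathbf L\boldsymbol\Gamma\mathbf S_H$ has rank at most $k$ and lies between $0$ and $\eta^{-1}\mathbf I$. Hence
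$$\nu:=\eta\operatorname{tr}(\mathbf S_N-\mathbf S_H)\in[0,k].$$

*Step 3: integration by parts.* Let $\partial_i,\bar\partial_i$ be the Wirtinger derivatives in $z_i$, and let $\varphi_X=\log\det(\eta\mathbf I+\boldsymbol\Gamma^{\rm H}\mathbf X\boldsymbol\Gamma)$. Differentiation gives
$$\partial_i\varphi_X=\operatorname{tr}(\mathbf S_X\boldsymbol\Gamma^{\rm H}\mathbf X\mathbf C_i),\qquad\bar\partial_i\partial_i\varphi_X=\operatorname{tr}(\mathbf S_X\mathbf C_i^{\rm H}\mathbf G_X\mathbf C_i).$$
For $\varphi=\varphi_H-\varphi_N$, it follows that $\sum_iz_i\partial_i\varphi=\sum_i\bar z_i\bar\partial_i\varphi=\nu$ and $\bar\partial_i\partial_i\varphi=\alpha_i-\beta_i$, where
$$\alpha_i=\operatorname{tr}(\mathbf S_H\mathbf C_i^{\rm H}\mathbf K\mathbf C_i)\ge0,\qquad\beta_i=\operatorname{tr}\big((\mathbf S_N-\mathbf S_H)\mathbf C_i^{\rm H}\mathbf G_N\mathbf C_i\big)\ge0 .$$
By (9) and $\mathbf G_N\preceq\mathbf N$, we have $\sum_i\beta_i\le\nu\le k$.

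Since $\eta>0$, the function $\varphi$ is smooth, and it and its derivatives grow at most polynomially. We may thus use the symmetry, under the law of $\mathbf z$, of the Ornstein–Uhlenbeck operator
$$\mathscr L=\sum_i\Big(\bar\partial_i\partial_i-\tfrac12z_i\partial_i-\tfrac12\bar z_i\bar\partial_i\Big).$$
We have $\mathscr L|z_i|^2=1-|z_i|^2$, and two integrations by parts give $\mathbb E[(|z_i|^2-1)\varphi]=\mathbb E\,\bar\partial_i\partial_i\varphi$. Therefore
$$\mathbb E[(1+Z)\mathscr L\varphi]=\mathbb E[\varphi\,\mathscr LZ]=-\sum_i\mu_i\,\mathbb E(\alpha_i-\beta_i).$$
Substituting $\mathscr L\varphi=\sum_i(\alpha_i-\beta_i)-\nu$ gives
$$\sum_i\mathbb E\big[(1+Z+\mu_i)(\alpha_i-\beta_i)\big]=\mathbb E[(1+Z)\nu]\le2k .$$
Because $0\le\mu_i\le1$, we conclude that
$$\mathbb E\Big[(1+Z)\sum_i\alpha_i\Big]\le2k+k\,\mathbb E(2+Z)\le5k. \tag{11}$$

*Step 4: using the spread condition.* By Weyl's inequality,
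$$\lambda_{k+b+1}(\boldsymbol\Gamma^{\rm H}\mathbf H\boldsymbol\Gamma)\le\lambda_{b+1}(\boldsymbol\Gamma^{\rm H}\mathbf N\boldsymbol\Gamma)\le\eta Z .$$
Thus $\eta(1+Z)\mathbf S_H\succeq\boldsymbol\Pi_1$ for a random projector $\boldsymbol\Pi_1$ of rank at least $s-k-2b$. The spread condition holds for every projector of this rank, so it applies to $\boldsymbol\Pi=\mathbf E\boldsymbol\Pi_1\mathbf E^{\rm H}$. It gives $\sum_i\mathbf C_i\boldsymbol\Pi_1\mathbf C_i^{\rm H}\succeq\frac15(\mathbf I-\mathbf P)$ for a projector $\mathbf P$ of rank at most $r$. Hence
$$\eta(1+Z)\sum_i\alpha_i\ge\frac15\operatorname{tr}\big(\mathbf K(\mathbf I-\mathbf P)\big)\ge\frac15\sum_{j>r}\lambda_j(\mathbf K).$$

Let $\mathbf L'$ be the part of $\mathbf K$ belonging to its $r$ largest eigenvalues, and let $\mathbf K'=\mathbf K-\mathbf L'$. By (11), $\mathbb E\operatorname{tr}\mathbf K'\le25k\eta$. Together with (10), this proves the lemma. ∎

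### A.4 Combining the blocks

**Theorem 4.** *Let $p\ge3k$. The matrix $\mathbf W$ of Algorithm 1 is well defined and uses at most $C\rho T^2$ samples. For all psd $\mathbf L,\mathbf N\in\mathbb C^{n\times n}$ with $\operatorname{rank}\mathbf L\le k$, and every projector $\mathbf P$,*
$$\mathbb E\operatorname{tr}\big(\mathbf P\,[(\mathbf L+\mathbf N)/\mathbf W]\big)\le\operatorname{tr}(\mathbf P\mathbf N)+\frac{Ck}{p}\operatorname{tr}\mathbf N. \tag{12}$$
*Here $C$ is an absolute constant.*

*Proof.* We first check (6) for each block, with $f_t=k_t+2b_t$. We have $s\ge2k$, $\ell/3\le s\le\ell/2$ and $\theta\ge256$. Also, $k_t\ge1$ for $t<T$, while $k_T=0$.

Since $\sum_{t=1}^{T-1}w_t\le2$, we have $s_0\ge7s/8$. Moreover $f_0\le5s/8$.

For $1\le t<T$ we have $\theta^{-t}\le w_t^2/64$, and so $1\le k\theta^{-t}\le w_ts/128$. This gives
$$s_t\ge\frac{7w_ts}{128},\qquad f_t\le\frac{5s\theta^{-t}}{2w_t}\le\frac{5w_ts}{128}.$$

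For every $0\le t<T$, it follows that $f_t\le3s_t/4$, $s_t\ge w_t\ell/55$ and $f_t\le5s\theta^{-t}/(2w_t)$. Therefore
$$m_ts_t\ge\frac{320a\rho\ell}{55}\ge an,\qquad m_t(k_{t+1}+1)\ge\frac{320a\rho k\theta^{-t-1}}{w_t}=\frac{5a\ell\theta^{-t}}{4w_t}\ge af_t .$$
Lemma 4 supplies the families. The number of samples is $2\sum_{t<T}m_t\le2T(320a\rho T+1)$.

Now assume $\mathbf N\ne0$. The matrices $\boldsymbol\Omega_t=(\mathbf W_t+\mathrm i\mathbf W'_t)/\sqrt2$ are independent and have the form required by Lemma 5. Their columns lie in the complex span of $\mathbf W$.

Start from $\mathbf L_0=\mathbf L$ and $\mathbf N_0=\mathbf N$. Conditionally on the earlier blocks, apply Lemma 5 to $\mathbf L_t,\mathbf N_t,\boldsymbol\Omega_t$ with parameters $k_t$, $b_t$ and $r=k_{t+1}$, choosing eigenvectors by a fixed measurable rule. Set $\mathbf L_{t+1}=\mathbf L'$ and $\mathbf N_{t+1}=\mathbf N_t+\mathbf K'$. By (2) and monotonicity,
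$$(\mathbf L+\mathbf N)/[\boldsymbol\Omega_0\ \cdots\ \boldsymbol\Omega_{t-1}]\preceq\mathbf L_t+\mathbf N_t,\qquad\operatorname{rank}\mathbf L_t\le k_t .$$
Since $k_T=0$, we obtain $(\mathbf L+\mathbf N)/\mathbf W\preceq\mathbf N_T$.

Next, $k_0/(b_0+1)\le16k/s$, and $k_t/(b_t+1)\le w_tk/s$ for $t\ge1$. Hence
$$\mathbb E\operatorname{tr}\mathbf N_T\le\operatorname{tr}\mathbf N\prod_{t<T}\Big(1+\frac{25k_t}{b_t+1}\Big)\le e^{450k/s}\operatorname{tr}\mathbf N\le\Big(1+\frac{Ck}p\Big)\operatorname{tr}\mathbf N,$$
where the last step uses $k/s\le1/2$ and $s\ge p/3$. As $\mathbf N_T-\mathbf N$ is psd, we have $\operatorname{tr}(\mathbf P\mathbf N_T)\le\operatorname{tr}(\mathbf P\mathbf N)+\operatorname{tr}(\mathbf N_T-\mathbf N)$. This proves (12).

For $\mathbf N=0$, use $\mathbf L/\mathbf W\preceq(\mathbf L+\delta\mathbf I)/\mathbf W$ and let $\delta\downarrow0$. ∎

## Appendix B. Proofs of Section 3

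*Proof of Theorem 1.* The first Fourier slice of $\mathcal W$ is $\mathbf W(\mathbf g)=\sum_ig_i\mathbf B_i$, where the real matrix $\mathbf B_i$ is the sum of the frontal slices of $\mathcal B_i$. Let $\mathbf P$ project onto the subspace $\mathsf V$ of Lemma 1, and put $\mathbf A=\mathbf P+\delta(\mathbf I-\mathbf P)$.

Let every frontal slice of $\mathcal A$ equal $\mathbf A/\sqrt{n_3}$. Then $\hat{\mathcal A}^{(1)}=\sqrt{n_3}\,\mathbf A$, the other Fourier slices vanish, and $\|\mathcal A-\mathcal A_k\|_{\rm F}^2=(n-k)\delta^2$.

For every $\mathbf g$ there is a unit vector $\mathbf v\in\mathsf V$ with $\mathbf v^\top\mathbf W(\mathbf g)=0$. Since $\mathbf A$ is symmetric and $\mathbf A\mathbf v=\mathbf v$, this vector is orthogonal to the range of $\mathbf Y=\mathbf A^{2q_1+1}\mathbf W(\mathbf g)$. By (3), the squared error is
$$\|(\mathbf I-\mathbf P_{\mathbf Y})\mathbf A\|_{\rm F}^2\ge\|\mathbf v^\top\mathbf A\|^2=1.\qquad∎$$

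*Proof of Theorem 2.* Choose the first frontal slices of the coefficients as in Lemma 3. Each Fourier slice of the input factors as $\mathbf A=\mathbf X\mathbf V^\top$, with $\mathbf V\in\mathbb C^{n\times k}$ of rank $k$. Almost surely $\mathbf V^\top\mathbf W$ has rank $k$, and then $\mathbf A\mathbf W$ has the same range as $\mathbf A$. Multiplication by $(\mathbf A\mathbf A^{\rm H})^q$ maps that range onto itself. All of the finitely many slices are therefore recovered with probability one. ∎

*Proof of Theorem 3.* Existence and the sample count are part of Theorem 4. Fix a Fourier slice $\mathbf A=\sum_j\sigma_j\mathbf u_j\mathbf v_j^{\rm H}$, with rank-$k$ truncation $\mathbf A_k$ and iteration count $q$. Put
$$\mathbf M=(\mathbf A\mathbf A^{\rm H})^q\mathbf A,\qquad\mathbf Y=\mathbf M\mathbf W,\qquad\mathbf H=\mathbf M^{\rm H}\mathbf M.$$
Split $\mathbf H=\sum_j\sigma_j^{4q+2}\mathbf v_j\mathbf v_j^{\rm H}$ into the part $\mathbf L$ with $j\le k$ and the remainder $\mathbf N$.

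If $\sigma_{k+1}=0$, then (12) with $\mathbf P=\mathbf I$ gives $\mathbf H/\mathbf W=0$ almost surely. By (2), the slice is recovered exactly.

Otherwise, let $\tilde{\mathbf A}_k$ be the rank-$k$ truncation of $\mathbf P_{\mathbf Y}\mathbf A$. By Pythagoras, it is a closest matrix to $\mathbf A$ among those of rank at most $k$ with columns in the range of $\mathbf Y$. Comparing it with $\mathbf P_{\mathbf Y}\mathbf A_k$ gives
$$\|\mathbf A-\tilde{\mathbf A}_k\|_{\rm F}^2\le\sum_{j>k}\sigma_j^2+\sum_{j\le k}\sigma_j^2\|(\mathbf I-\mathbf P_{\mathbf Y})\mathbf u_j\|^2 .$$

By (2), $\mathbf v_j^{\rm H}(\mathbf H/\mathbf W)\mathbf v_j=\sigma_j^{4q+2}\|(\mathbf I-\mathbf P_{\mathbf Y})\mathbf u_j\|^2$. The last sum is therefore at most $\sigma_k^{-4q}\operatorname{tr}(\mathbf P[\mathbf H/\mathbf W])$, where $\mathbf P=\sum_{j\le k}\mathbf v_j\mathbf v_j^{\rm H}$. Since $\mathbf P\mathbf N=0$, inequality (12) bounds its expectation by
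$$\frac{Ck}p\,\sigma_k^{-4q}\sum_{j>k}\sigma_j^{4q+2}\le\frac{Ck}p\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{4q}\sum_{j>k}\sigma_j^2 .$$
Summing over the slices with (3) proves (5). ∎

*Proof of Corollary 1.* The lower bounds follow from Theorem 1 with $\delta=0$, since $D\ge1$.

If $n\ge\ell^2$, then $\rho=R$ and $\theta\ge256k$. Hence $T=1$, which gives part 1.

If $\ell\le\beta k$, then $\rho\le\beta R$ and $R\le\beta\theta$. As $\theta\ge256$, we get $\log R\le(1+\log\beta)\log\theta$. Thus $T\le(1+\log\beta)D$, which gives part 2.

If also $n\ge k^{1+\gamma}$, then $\gamma\log k\le\log(\beta R)\le(1+\log_2\beta)\log R$. So $D$ is bounded in terms of $\beta$ and $\gamma$, which gives part 3. ∎

## References

1. J. Zhang, A. K. Saibaba, M. E. Kilmer and S. Aeron. A randomized tensor singular value decomposition based on the t-product. arXiv:1609.07086.
2. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53 (2011).
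3. M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435 (2011).
4. E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
5. V. Y. Pan, G. Qian and X. Yan. Random multipliers numerically stabilize Gaussian and block Gaussian elimination: proofs and an extension to low-rank approximation. arXiv:1406.5802.
6. K. Choromanski and V. Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. arXiv:1605.09049.
7. C. Camaño, E. N. Epperly, R. A. Meyer and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189.
8. A. Townsend and C. Wang. Oblivious subspace injection is not enough for relative error. arXiv:2604.10215.
9. K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC* (2009).
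10. Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805.
11. C. Camaño, E. N. Epperly, R. A. Meyer and J. A. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350.
12. M. A. Forbes and V. Guruswami. Dimension expanders via rank condensers. arXiv:1411.7455.
13. D. Eisenbud and J. Harris. Vector spaces of matrices of low rank. *Adv. Math.* 70 (1988).
14. F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proc. London Math. Soc.* 26 (1927).
15. P. Hayden, D. W. Leung and A. Winter. Aspects of generic entanglement. *Comm. Math. Phys.* 265 (2006).
16. L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices.* American Mathematical Society, 2011.
17. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
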